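# Augmented quantile regression for first-price auctions under a minimal bandwidth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimenes and Guerre (2022) estimate private-value quantile regressions from $L$ first-price auctions by local polynomials in the quantile level. Their main theorem gives uniform rates and the integrated mean squared error of a linearization of the estimator, for bandwidths with $Lh^2/\log^2L\to\infty$. This paper obtains the mean squared error of the estimator itself, the uniform rates and a normal approximation under $Lh/\log L\to\infty$. This condition is shown to be necessary for uniform consistency, and the exact constant of the uniform error is derived. The results cover bandwidths at which the linearization fails: it is valid in mean square if and only if $Lh^2\to\infty$. For localized sieves of effective dimension $d$, the condition $Lh^{3d+2}/\log^2L\to\infty$ becomes $Lh^{d+1}/\log L\to\infty$, which admits the optimal bandwidth for every smoothness and dimension.

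*JEL*: C14, C21, D44

*Keywords*: First-price auction; quantile regression; local polynomial estimation; Bahadur representation; sieve estimation; Stein's method.

## 1 Introduction

Guerre, Perrigne and Vuong (2000) showed how to recover private values from the distribution of first-price bids. In quantile form, this requires the bid quantile function and its derivative in the quantile level. Gimenes and Guerre (2022, GG hereafter) estimate both with an augmented quantile regression (AQR). The method accommodates covariates, applies to all levels in $[0,1]$, and has a sieve version (ASQR).

The main theorem of GG is Theorem 2 in their September 2020 version. It relies on a linearization of the estimator and assumes $Lh^2/\log^2L\to\infty$. Its sieve counterpart, Theorem A.2, assumes $Lh^{3d+2}/\log^2L\to\infty$, where $d$ is the effective dimension. If the value quantile function has $s+1$ derivatives, bias and variance balance at $h\asymp L^{-1/(2s+d+3)}$. The sieve condition excludes this bandwidth whenever $d>s$.

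Restrictions like $Lh^2\to\infty$ are common in quantile-density estimation, see Falk (1986), Andreyanov and Franguridi (2022) and Jacobsen and Neumeyer (2026). Without covariates, smaller bandwidths can be handled through the increments of the uniform quantile process (Deheuvels and Mason, 1992), for which $L^{-1/2}$ is a known critical width (Deheuvels, 1997). With covariates, the closest work is Portnoy (2012). He gives Gaussian approximations for increments of ordinary regression quantiles over spacings $L^{-b}$, $b<1$, for trimmed levels, fixed dimension and a Cramér-type condition on the design. Fan, Guerre and Lazarova (2020) use the AQR for inference on the quantile coefficients at all levels. Cattaneo, Feng and Shigida (2024) study sieve estimation of the quantile function itself with $N$ terms. Up to logarithms, they assume $N/L\to0$ for unconnected bases and $N^2/L\to0$ for general local ones.

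The present paper keeps the GG estimator and strengthens its theory in four ways. First, the risk expansion, uniform rates and asymptotic normality hold under $Lh^{d+1}/\log L\to\infty$, with $d=0$ for the AQR. Second, the risk expansion concerns the estimator and not only its linearization. Third, for the AQR the bandwidth condition is necessary, and the uniform error has an explicit limit. Fourth, the linearization has the exact threshold $Lh^{d+2}\to\infty$, so it cannot deliver these results.

The difficulty is that the derivative is computed from the bids in a window of width $h$ whose location has an error of order $(Lh^d)^{-1/2}$. The estimated and population windows can therefore be disjoint. The proof keeps the estimated window and shows that replacing one auction moves it by a negligible fraction of its width. This gives a Stein identity. The resampling device follows Chatterjee (2008), and the treatment of maxima follows Chernozhukov, Chetverikov and Kato (2013). Chen, Syrgkanis and Austern (2022) use a similar stability property to obtain stochastic equicontinuity, which can fail here.

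Section 2 recalls the model and the estimator. Section 3 states the results and Section 4 concludes. The proofs are in the Appendices.

## 2 First-price auction and augmented estimation

### 2.1 Quantile specification

Auction $\ell=1,\dots,L$ has covariates $X_\ell$, a number of bidders $I_\ell$ and bids $B_{i\ell}$. Let $Z_\ell$ collect these variables. Fix $I\ge2$, set $J_\ell=\mathbb I(I_\ell=I)$, and omit conditioning on $I$ from the notation. With symmetric risk-neutral bidders and independent private values, the value and bid quantile functions satisfy (GG, Proposition 1)
$$
B(\alpha|x)=(I-1)\int_0^1u^{I-2}V(\alpha u|x)\,du,\qquad V(\alpha|x)=B(\alpha|x)+\frac{\alpha q(\alpha|x)}{I-1}. \tag{2.1}
$$
Here $q=B^{(1)}$, and superscripts $(k)$ denote derivatives in the first argument. The bid cdf and pdf are $G(\cdot|x)$ and $g(\cdot|x)$.

### 2.2 Augmented quantile regression

Let $P(x)\in\mathbb R^N$ be the regressors. The AQR uses $P(x)=[1,x']'$ and has $d=0$. The ASQR uses a sieve depending on $h$, and $d\ge1$ is the $D_{\mathcal M}$ of GG. Put
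$$
\rho_a(u)=u\{a-\mathbb I(u\le0)\},\qquad \mathcal T=[-1,1]\cap[-\alpha/h,(1-\alpha)/h].
$$
Let $\widehat b_\alpha(\cdot)$ minimize
$$
\sum_{\ell=1}^LJ_\ell\sum_{i=1}^I\int_{\mathcal T}\rho_{\alpha+ht}\big(B_{i\ell}-P(X_\ell)'b(t)\big)K(t)\,dt \tag{2.2}
$$
over $\mathbb R^N$-valued polynomials $b(\cdot)$ of degree at most $s+1$. The estimators are
$$
\widehat B(\alpha|x)=P(x)'\widehat b_\alpha(0),\qquad \widehat q(\alpha|x)=\frac{P(x)'\widehat b_\alpha^{(1)}(0)}h,\qquad \widehat V=\widehat B+\frac{\alpha\widehat q}{I-1}.
$$

As in GG, $\overline V,\overline B,\overline q$ are computed from the minimizer of the expectation of (2.2). The linearization $\widetilde V$ is computed from one Newton step starting at that minimizer, using the sample score and the population Hessian.

The sample design can be singular with positive probability. In statements about moments, $\widehat V$ is therefore any measurable version truncated to $[-L,L]$. Under the assumptions below, truncation is inactive with probability $1-O(L^{-10})$.

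## 3 Main results

Define $\phi=h^{d/2}P$ and $\mu(dx)=h^{-d}\mathbb P(X_\ell\in dx,I_\ell=I)$, and set
$$
\mathbf P=\int\phi\phi'\,d\mu,\qquad \mathbf P_0=\mathbf P_0(\alpha)=\int\frac{\phi(x)\phi(x)'}{q(\alpha|x)}\,\mu(dx).
$$
Two indices $j_1,j_2$ are *neighbors* if $\phi_{j_1}\phi_{j_2}$ is not identically zero.

### 3.1 Main assumptions

**Assumption A.** The auctions are iid and $X_\ell$ lies in a compact set $\mathcal X$. Given $X_\ell=x$ and $I_\ell=I$, the bids are $B(A_{i\ell}|x)$ with iid uniform ranks $A_{i\ell}$, and (2.1) holds.

**Assumption S.** For an integer $s\ge1$ and $k=0,\dots,s+1$, the functions $V^{(k)}$ are continuous on $[0,1]\times\mathcal X$, with $V^{(1)}>0$ and
$$
\sup_\alpha\inf_\gamma\sup_x|V^{(k)}(\alpha|x)-P(x)'\gamma|=o(h^{s+1-k}).
$$

**Assumption R.** For some $C$ independent of $h$, the norm $\|\phi(x)\|$ and the eigenvalues of $\mathbf P$ lie in $[1/C,C]$, and $\max_j\int|\phi_j|d\mu\le C$. At most $C(1+r)^C$ indices can be reached from any index in $r$ steps between neighbors.

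**Assumption K.** The kernel $K$ is Lipschitz, positive on $(-1,1)$ and zero elsewhere.

**Assumption H.** $h\to0$ and $Lh^{d+1}/\log L\to\infty$.

These conditions follow from those of GG, using their Proposition A.1 for the approximation in S. For the AQR, S says that $V$ is a quantile regression, so that $B(\alpha|x)=P(x)'\beta(\alpha)$. Assumption R then only requires $\mathbf P$ to be invertible, and discrete covariates are allowed.

For sieves, GG require $P(x)P(x)'$ to be a band matrix of fixed width. Assumption R is weaker and also covers overlapping tensor-product B-splines in several variables.

### 3.2 Mean squared error, uniform rates and normal approximation

Let $e_0,\dots,e_{s+1}$ be the orthonormal polynomials for the weight $K$ on $\mathcal T$. Define
$$
W_k(t)=\int_{\mathcal T\cap[t,\infty)}e_kK,\qquad W=\sum_{k\ge1}e_k^{(1)}(0)W_k,
$$
$$
\mathsf{Bias}_h(\alpha|x)=\frac{\alpha B^{(s+2)}(\alpha|x)}{I-1}\int\frac{t^{s+1}W(t)}{(s+1)!}dt,\qquad
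\sigma_h^2(\alpha,x)=\frac{\alpha^2\int W^2}{(I-1)^2}\,\phi(x)'\mathbf P_0^{-1}\mathbf P\mathbf P_0^{-1}\phi(x),
$$
with $\mathsf{Bias}_h(0|x)=0$. Integration by parts shows that these are the bias and variance terms of GG.

**Theorem 1.** *Under Assumptions A, S, R, K and H, the minimizer of (2.2) is unique for all $\alpha\in[0,1]$ with probability $1-O(L^{-10})$. Uniformly over $[0,1]\times\mathcal X$,*
$$
\mathbb E\big[(\widehat V-V)^2(\alpha|x)\big]=h^{2(s+1)}\mathsf{Bias}_h^2(\alpha|x)+\frac{\sigma_h^2(\alpha,x)}{LIh^{d+1}}+o\Big(h^{2(s+1)}+\frac1{Lh^{d+1}}\Big). \tag{3.1}
$$
*Moreover,*
$$
\sup_{\alpha,x}|\widehat V-V|=O_{\mathbb P}\Big(\sqrt{\tfrac{\log L}{Lh^{d+1}}}\Big)+O(h^{s+1}),\qquad
\sup_{\alpha,x}|\widehat B-B|=O_{\mathbb P}\Big(\sqrt{\tfrac{\log L}{Lh^{d}}}\Big)+o(h^{s+1}). \tag{3.2}
$$
*For the AQR, the logarithm can be dropped from the second bound. Finally, the 1-Wasserstein distance satisfies*
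$$
\sup_{\alpha,x}d_{\rm W}\Big(\sqrt{LIh^{d+1}}(\widehat V-\overline V)(\alpha|x),\ \mathcal N\big(0,\sigma_h^2(\alpha,x)\big)\Big)=O\Big(\sqrt h+\sqrt{\tfrac{\log L}{Lh^{d+1}}}\Big). \tag{3.3}
$$

Integrating (3.1) gives for $\widehat V$ the IMSE expansion that GG obtain for $\widetilde V$. The root IMSE rate $L^{-(s+1)/(2s+d+3)}$ and the uniform rate $(\log L/L)^{(s+1)/(2s+d+3)}$ are now attained for all $s$ and $d$. For instance, $s=1$ and $d=2$ call for $h\asymp L^{-1/7}$. GG need $h$ larger than $L^{-1/8}$, whereas Assumption H only needs $h\gg(\log L/L)^{1/3}$.

### 3.3 Sharpness of the uniform result

For the AQR, let $\sigma(\alpha,x)$ be $\sigma_h(\alpha,x)$ computed with $\mathcal T=[-1,1]$. It does not depend on $h$.

**Theorem 2.** *Consider the AQR under Assumptions A, S, R and K, with $h\to0$.*

*(i) The supremum of $|\widehat V(\alpha|x)-V(\alpha|x)|$ over $\alpha$, $x$ and all minimizers of (2.2) tends to zero in probability if and only if $Lh/\log L\to\infty$.*

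*(ii) If $Lh/\log L\to\infty$ and $h\le L^{-c}$ for some $c>0$, then*
$$
\sqrt{\frac{LIh}{2\log(1/h)}}\ \sup_{[0,1]\times\mathcal X}|\widehat V-\overline V|\ \xrightarrow{\ \mathbb P\ }\ \max_{[0,1]\times\mathcal X}\sigma(\alpha,x).
$$

Necessity in (i) holds at every distribution in the model. In (ii), $\overline V$ can be replaced by $V$ when $Lh^{2s+3}/\log L\to0$. The boundary variance does not enter the limit, although the supremum includes the extreme levels.

### 3.4 Range of validity of the linearization

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$
\sqrt{Lh^{d+1}}\sup_{\alpha,x}|\widehat V-\widetilde V|=O_{\mathbb P}\Big(\frac{\log L}{\sqrt{Lh^{d+2}}}\Big), \tag{3.4}
$$
*and $\log L$ can be replaced by $\sqrt{\log L}$ for the AQR. For fixed $\alpha\in(0,1)$ and $x\in\mathcal X$, the ratio*
$$
\frac{LIh^{d+1}\,\mathbb E\big[(\widehat V-\widetilde V)^2(\alpha|x)\big]}{\sigma_h^2(\alpha,x)} \tag{3.5}
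$$
*tends to $0$ if and only if $Lh^{d+2}\to\infty$. It tends to $2$ if $Lh^{d+2}\to0$.*

The corresponding bound in GG is $\log L/\sqrt{Lh^{3d+2}}$. When $Lh^{d+2}\to0$, the estimator and its linearization have the same asymptotic variance but are asymptotically uncorrelated.

## 4 Final remarks

Augmented quantile regression obeys its usual bias and variance formulas as soon as the expected number of bids per local window dominates $\log L$. Necessity of this condition and the exact uniform constant are proved here for the AQR only. Additive sieves whose components involve different covariates overlap too much for Assumption R, as they do for the band condition of GG. They require a further argument.

## Appendix A – Notations and first results

Constants $c,C$ and all $O$ and $o$ terms are uniform in $\alpha$, $x$ and the indices, and $L$ is large. Assumption H is in force except in Lemma A.1 and Section D.4. Set
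$$
m=Lh^{d+1},\qquad \epsilon=\sqrt{\log L/m}\to0,\qquad \lambda=\sqrt{1+\alpha(1-\alpha)/h}\in[1,h^{-1/2}].
$$
Note that $N\le C\operatorname{tr}\mathbf P\le Ch^{-d}\le CL$. By (2.1), $q$ is bounded away from zero and infinity, and $g(\cdot|x)$ is Lipschitz on its support.

Write $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. For a random vector $U$, let $[U]_2=\max_j(\mathbb EU_j^2)^{1/2}$. A matrix is *sparse* if its entries vanish unless the two sieve indices are neighbors. The absolute row sums of a sparse $\mathbf M$ are at most $C|\mathbf M|_\infty$.

**Projections.** The absolute row sums of $\mathbf P_0^{-1}$ are bounded, as in Demko (1977). Indeed, $\mathbf P_0^{-1}=C^{-1}\sum_{r\ge0}(\mathrm{Id}-\mathbf P_0/C)^r$. The $r$th term has entries bounded by $\varrho^r$ for some $\varrho<1$, and at most $C(1+r)^C$ nonzero entries per row. Hence $\kappa(x_0,x)=\phi(x_0)'\mathbf P_0^{-1}\phi(x)$ satisfies
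$$
|\kappa|\le C,\qquad \int|\kappa(x_0,\cdot)|d\mu\le C,\qquad c\le\int\kappa^2(x_0,\cdot)d\mu\le C.
$$
The orthogonal projection $\Pi$ on the span of $\phi$, for the measure $\mu(dx)/q(\alpha|x)$, is thus bounded in supremum norm. Assumption S and (2.1) give, uniformly in $a\in[0,1]$ and for $k\le s+1$,
$$
(1-\Pi)V^{(k)}(a|\cdot)=o(h^{s+1-k}),\qquad (1-\Pi)B^{(k)}(a|\cdot)=o(h^{s+1-k}). \tag{A.1}
$$

Let $\Lambda$ be the projection on $e_0,\dots,e_{s+1}$ in the variable $t$. Since $\mathcal T$ contains $[0,1]$ or $[-1,0]$, the coefficients of the $e_k$ are bounded and $C/h$-Lipschitz in $\alpha$. For $k\ge1$, $\int_{\mathcal T}e_kK=0$, so $W_k$ is Lipschitz and vanishes outside $\mathcal T$. Integration by parts gives $(\Lambda\varphi)^{(1)}(0)=\int W\varphi^{(1)}$ for continuously differentiable $\varphi$. In particular, $\int W=1$ and $\int t^jW=0$ for $1\le j\le s$.

**Parameter renormalization.** Let $\Psi_*=\Pi\Lambda B(\alpha+h\,\cdot|\cdot)$. Write the candidate fits $P(x)'b(t)$ as
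$$
\Psi_\theta(t|x)=\Psi_*(t|x)+h\sum_{k=0}^{s+1}e_k(t)\phi(x)'\theta_k.
$$
The block $\theta_0$ shifts the fit, and $\theta_+=(\theta_1,\dots,\theta_{s+1})$ changes its shape. For a small fixed $\eta>0$, define
$$
\|\theta\|_\alpha=\max\{|\theta_0|_\infty/\lambda,\ |\theta_+|_\infty\},\qquad \Theta=\{\theta:\|\theta\|_\alpha\le\eta\}.
$$
This set permits shifts much larger than $h$. Taylor's formula and (A.1) give, on $\Theta$,
$$
\begin{aligned}
\Psi_\theta(t|x)&=B(\alpha+ht|x)+o(h^{s+1})+O(h\lambda\|\theta\|_\alpha),\\
\partial_t\Psi_\theta(t|x)&=h\{q(\alpha|x)+O(h+\|\theta\|_\alpha)\}.
\end{aligned}\tag{A.2}
$$
Thus $\Psi_\theta(\cdot|x)$ is increasing, and its range, called the *window*, has length of order $h$. Let $t_\theta(\cdot|x)$ be its inverse, extended continuously by constants outside the window. By (A.2), $|t_\theta-t_\vartheta|\le C|\theta-\vartheta|_\infty$.

**The score.** On $\Theta$, the gradient of (2.2) is a positive multiple of $\widehat S(\theta)=m^{-1}\sum_\ell\xi(Z_\ell;\theta)$, where
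$$
\xi_k(Z;\theta)=\frac JI\phi(X)\sum_{i=1}^I\Big\{W_k\big(t_\theta(B_i|X)\big)-\int_{\mathcal T}(\alpha+ht)e_kK\,dt\Big\}.
$$
This uses $W_k(t_\theta(y|x))=\int_{\mathcal T}\mathbb I(y\le\Psi_\theta(t|x))e_kK\,dt$. The expectation $S=\mathbb E\widehat S$ and its Jacobian have blocks
$$
S_k=\frac1h\iint\{G(\Psi_\theta|x)-\alpha-ht\}\phi\,e_kK\,dt\,d\mu,\qquad
\dot S_{kl}=\iint g(\Psi_\theta|x)\phi\phi'e_ke_lK\,dt\,d\mu.
$$
Put $\mathbf H=\mathrm{Id}_{s+2}\otimes\mathbf P_0$. Its inverse is bounded for both $|\cdot|_\infty$ and $\|\cdot\|_\alpha$.

**Lemma A.1.** *Let $f(Z;w)$ be uniformly bounded, with $w$ in a set of bounded dimension and diameter at most $L^C$. Suppose $\operatorname{Var}f(Z;w)\le v(w)$ and $Lv(w)\ge\log L$. Suppose also that the oscillation of $f(Z;\cdot)$ on any ball of radius $L^{-C}$ has expectation at most $1/L$. For each $a>0$, with probability $1-O(L^{-a})$,*
$$
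\Big|\sum_\ell\{f(Z_\ell;w)-\mathbb Ef(Z;w)\}\Big|\le C_a\sqrt{Lv(w)\log L}\quad\text{for all }w.
$$

**Proof.** Cover the index set with polynomially many such balls. By Bernstein's inequality and a union bound, the centered sum at each center $w_0$ is at most $C_a\{(L\operatorname{Var}f(Z;w_0)\log L)^{1/2}+\log L\}$ in absolute value. For the same reason, the sum of the oscillations on each ball is at most $C_a\log L$. For $w$ in the ball, $\operatorname{Var}f(Z;w_0)\le2v(w)+C/L$, and the result follows. $\square$

## Appendix B – Asymptotic bias

**Lemma B.1.** *For $\theta,\vartheta\in\Theta$,*
$$
\int_{\mathcal T}\Big|g(\Psi_*|x)-\frac1{q(\alpha|x)}\Big|dt\le Ch,\qquad
\int_{\mathcal T}|g(\Psi_\theta|x)-g(\Psi_\vartheta|x)|dt\le\frac C\lambda\|\theta-\vartheta\|_\alpha. \tag{B.1}
$$
*The same bounds hold for $|\dot S(0)-\mathbf H|_\infty$ and $|\dot S(\theta)-\dot S(\vartheta)|_\infty$. The population minimizer $\overline\theta$ is unique, and*
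$$
|\overline\theta|_\infty=o(h^{s+1}),\qquad \overline B-B=o(h^{s+1}),\qquad \overline V-V=h^{s+1}\mathsf{Bias}_h+o(h^{s+1}). \tag{B.2}
$$

**Proof.** *Step 1: the Jacobian.* Extend $g$ continuously by constants beyond its support. Call the extension $g_e$, and let $G_e$ be its primitive that agrees with $G$ on the support. Then (B.1) holds for $g_e$, because $g_e$ is Lipschitz and $h\lambda\le1/\lambda$.

If some $\Psi_\theta(t|x)$ leaves the support, (A.2) gives $\lambda^2\le2+Ch+C\eta\lambda$. This forces $\lambda\le2$ for small $\eta$. In that case, the set of $t$ for which the fit lies in the support is an interval, whose ends move by at most $C|\theta-\vartheta|_\infty\le C\|\theta-\vartheta\|_\alpha/\lambda$. At $\theta=0$ it omits a length $o(h^s)$ of $\mathcal T$. This proves (B.1). The matrix bounds follow from $\int|\phi_j|d\mu\le C$.

*Step 2: the minimizer.* Let $r(t,x)=\Psi_*(t|x)-B(\alpha+ht|x)$ and $\bar r=\sup|r|=o(h^{s+1})$. Then
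$$
G_e(\Psi_*|x)-\alpha-ht=r/q(\alpha|x)+O(h\bar r).
$$
The first term contributes nothing to $S(0)$, since $\Psi_*$ is an orthogonal projection. The difference between $G(\Psi_*|x)$ and $G_e(\Psi_*|x)$ is $O(\bar r)$, on a set of $t$ of length $O(\bar r/h)$. Hence $|S(0)|_\infty\le C(\bar r+\bar r^2/h^2)=o(h^{s+1})$.

For small $\eta$, the map $T(\theta)=\theta-\mathbf H^{-1}S(\theta)$ is $1/4$-Lipschitz on $\Theta$ for $|\cdot|_\infty$. It maps the ball $|\theta|_\infty\le2|T(0)|_\infty$ into itself, so it has a fixed point $\overline\theta$ there. This is the only zero of $S$ in $\Theta$, and it is an interior point. By convexity it is the unique global minimizer. The first two claims of (B.2) follow.

*Step 3: the bias.* We have $\overline q=\Pi\int W(t)q(\alpha+ht|\cdot)dt+o(h^{s+1})$. Differentiating (2.1) gives
$$
Q(a|x):=aB^{(s+2)}(a|x)=(I-1)V^{(s+1)}(a|x)-(I+s)B^{(s+1)}(a|x).
$$
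The right side is uniformly continuous and vanishes at $a=0$. We claim that
$$
\alpha\int W(t)q(\alpha+ht|x)dt=\alpha q(\alpha|x)+h^{s+1}Q(\alpha|x)\int\frac{t^{s+1}W(t)}{(s+1)!}dt+o(h^{s+1}).
$$
For $\alpha\le2h$, expand $q$ to order $s$ and use $Q(\alpha|x)=o(1)$. For $\alpha>2h$, the Lagrange remainder of order $s+1$ involves $\alpha Q(a|x)/a$, with $a\ge h$ and $|a-\alpha|\le h$. This equals $Q(\alpha|x)+o(1)$, because $\sup_{a\ge h}h|Q(a|x)|/a\to0$. The claim follows.

Finally, (A.1) shows that $\Pi$ changes $\alpha q=(I-1)(V-B)$ by $o(h^{s+1})$ and changes $Q$ by $o(1)$. $\square$

## Appendix C – Representation at the estimated window

### C.1 Localization

**Lemma C.1.** *There is an event $\mathcal E$, symmetric in the auctions, with $\mathbb P(\mathcal E^c)=O(L^{-10})$, on which the following holds for all $\alpha$ and all $\theta,\vartheta\in\Theta$. First,*
$$
\|(\widehat S-S)(\theta)\|_\alpha\le C\epsilon,\qquad(\widehat S-S)(\theta)-(\widehat S-S)(\vartheta)=\mathbf M(\theta-\vartheta), \tag{C.1}
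$$
*for a sparse $\mathbf M$, depending on $\theta$ and $\vartheta$, with $|\mathbf M|_\infty\le C\epsilon$. Second, (2.2) has a unique minimizer $\widehat\theta$, and*
$$
\|\widehat\theta-\overline\theta\|_\alpha\le C\epsilon,\qquad|\theta-\widehat\theta|_\infty\le C|\widehat S(\theta)|_\infty. \tag{C.2}
$$

**Proof.** The function $\xi$ is Lipschitz in $\theta$. Its increment along a segment is the integral of the sparse Jacobian with blocks
$$
\dot\xi_{kl}=\frac JI\phi(X)\phi(X)'\sum_i\frac{h\,e_ke_lK}{\partial_t\Psi_\theta}\big(t_\theta(B_i|X)\big)\,\mathbb I(B_i\text{ is in the window}),
$$
and $(L/m)\mathbb E\dot\xi=\dot S$.

All entries of $\xi$ and $\dot\xi$ are bounded. A bid falls in the window with conditional probability $O(h)$. Hence the entries of $\xi_+$ and $\dot\xi$ have second moments $O(m/L)$. By (A.2), the conditional second moment of $\mathbb I(B_i\le\Psi_\theta)-\alpha-ht$ is at most $\alpha(1-\alpha)+Ch\lambda\le Ch\lambda^2$. So the entries of $\xi_0$ have second moments $O(\lambda^2m/L)$.

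An entry with sieve index $j$ depends only on $\alpha$ and on the boundedly many coordinates of $\theta$ that neighbor $j$. It is $L^C$-Lipschitz in these parameters, except when a bid crosses an end of the window. On a ball of radius $\delta$, such a crossing has probability $O(L^C\delta)$. Lemma A.1 and a union bound over the $O(L)$ nonzero entries give (C.1).

On this event, $\widehat T(\theta)=\theta-\mathbf H^{-1}\widehat S(\theta)$ is $1/2$-Lipschitz on $\Theta$ for $|\cdot|_\infty$. Also,
$$
\widehat T(\theta)-\overline\theta=-\mathbf H^{-1}(\widehat S-S)(\theta)-\mathbf H^{-1}\{S(\theta)-\mathbf H(\theta-\overline\theta)\}. \tag{C.3}
$$
Suppose $\|\theta-\overline\theta\|_\alpha\le M\epsilon$. By Lemma B.1, the term in braces is $\theta-\overline\theta$ multiplied by a sparse matrix with entries $O(h+M\epsilon/\lambda)$. The $\|\cdot\|_\alpha$ norm of (C.3) is thus at most $C\epsilon+C(h^{1/2}+M\epsilon)M\epsilon$.

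For a large fixed $M$, $\widehat T$ therefore maps this ball into itself and has a fixed point $\widehat\theta$ there. Convexity gives global uniqueness as in Lemma B.1. The last claim follows from $|\theta-\widehat\theta|_\infty\le2|\theta-\widehat T(\theta)|_\infty$. $\square$

For the AQR, we also include $|L^{-1}\sum_\ell J_\ell\phi(X_\ell)-\int\phi\,d\mu|_\infty\le\epsilon$ in $\mathcal E$, as Hoeffding's inequality permits. Outside $\mathcal E$ we redefine $\widehat\theta=\overline\theta$. Because of the truncation, this changes $\widehat V$ by $O(L^{-4})$ in root mean square, which is negligible below.

On $\mathcal E$, Lemmas B.1 and C.1 give
$$
\widehat S(\overline\theta)=-\{\dot S(\overline\theta)+\mathbf M\}(\widehat\theta-\overline\theta),\qquad\mathbf M\text{ sparse},\quad|\mathbf M|_\infty\le C\epsilon. \tag{C.4}
$$
Since $|\dot S(\overline\theta)-\mathbf H|_\infty\le Ch$, Minkowski's inequality yields
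$$
[\widehat\theta-\overline\theta+\mathbf H^{-1}\widehat S(\overline\theta)]_2\le C(h+\epsilon)[\widehat\theta-\overline\theta]_2+O(L^{-4}).
$$
The centered iid sum $\widehat S(\overline\theta)$ satisfies $[\widehat S(\overline\theta)]_2\le C\lambda/\sqrt m$. Therefore
$$
[\widehat\theta-\overline\theta]_2\le\frac{C\lambda}{\sqrt m},\qquad[\widehat\theta-\overline\theta+\mathbf H^{-1}\widehat S(\overline\theta)]_2\le\frac{C(h+\epsilon)\lambda}{\sqrt m}. \tag{C.5}
$$

### C.2 The leading term

Fix $(\alpha,x_0)$. Let $\varsigma^2=I^{-1}\int W^2\int\kappa^2(x_0,\cdot)d\mu$, which lies in $[c,C]$. Define
$$
f(Z;\theta)=-\frac1\varsigma\sum_{k\ge1}e_k^{(1)}(0)\phi(x_0)'\mathbf P_0^{-1}\xi_k(Z;\theta)
=-\frac{J\kappa(x_0,X)}{I\varsigma}\sum_i\big\{W(t_\theta(B_i|X))-h\big\}.
$$
Let $\bar f(z;\theta)=f(z;\theta)-\mathbb Ef(Z;\theta)$, where the expectation is taken at fixed $\theta$. Set
$$
Y=Y(\alpha,x_0)=\frac{\mathbb I(\mathcal E)}{\sqrt m}\sum_\ell\bar f(Z_\ell;\widehat\theta).
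$$

We have $\widehat q-\overline q=\sum_{k\ge1}e_k^{(1)}(0)\phi(x_0)'(\widehat\theta_k-\overline\theta_k)$. Insert (C.3) evaluated at $\widehat\theta$. Its first term gives $\varsigma Y/\sqrt m$. Its second term is bounded using (C.2) and (C.5), as is $\widehat B-\overline B=h\sum_ke_k(0)\phi(x_0)'(\widehat\theta_k-\overline\theta_k)$. Since $h\lambda\le h^{1/2}$, we obtain
$$
\sqrt{mI}(\widehat V-\overline V)=\sigma_hY+\mathsf r,\qquad[\mathsf r]_2\le C(h^{1/2}+\epsilon),\quad|\mathsf r|\le C(h^{1/2}+\epsilon)\sqrt{\log L}. \tag{C.6}
$$

Next, the change of variable $y=\Psi_\theta(t|X)$, together with (A.2) and (B.1), gives
$$
\mathbb E\big[W^2(t_\theta(B_i|X))\,\big|\,X,J=1\big]=h\Big\{\int W^2+O(h+\|\theta\|_\alpha)\Big\}.
$$
Products involving distinct bids have conditional expectation $O(h^2)$, and $|\mathbb Ef|\le Cm/L$. Hence
$$
(L/m)\operatorname{Var}f(Z;\theta)=1+O(h+\|\theta\|_\alpha). \tag{C.7}
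$$

The window probability and the Lipschitz bound on $t_\theta$ also give
$$
|\bar f|\le C,\qquad\mathbb E|\bar f(Z;\theta)|\le\frac{Cm}L,\qquad
\mathbb E\sup_{|\vartheta-\theta|_\infty\le C/m}|\bar f(Z;\vartheta)-\bar f(Z;\theta)|=O\Big(\frac1L\Big). \tag{C.8}
$$
Finally, $m^{-1}\sum_\ell\bar f(Z_\ell;\theta)$ is a linear combination of the entries of $(\widehat S-S)_+(\theta)$ whose absolute coefficients have a bounded sum. By (C.1), $|Y|\le C\sqrt{\log L}$, and on $\mathcal E$
$$
\theta\mapsto m^{-1/2}\sum_\ell\bar f(Z_\ell;\theta)\ \text{ is }C\epsilon\sqrt m\text{-Lipschitz on }\Theta\text{ for }|\cdot|_\infty. \tag{C.9}
$$

### C.3 A Stein identity

Consider functions $f_1,\dots,f_n$ attached to levels $\alpha_1,\dots,\alpha_n$. Each has the form $f(Z;\theta)$ or $f(Z;\theta)-f(Z;\overline\theta)$, so (C.8) and (C.9) apply. Let $\mathbf Y=(Y_1,\dots,Y_n)$ be the corresponding statistics. Define the random variables
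$$
\Gamma_{jk}=\frac Lm\operatorname{Cov}\big(f_j(Z;\theta),f_k(Z;\vartheta)\big)\Big|_{\theta=\widehat\theta(\alpha_j),\ \vartheta=\widehat\theta(\alpha_k)}.
$$
They are bounded by (C.8).

**Lemma C.2.** *Let $1\le u\le M\sqrt{\log L}$, and let $\psi:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. Suppose that for each $y$,*
$$
|\psi|+u^{-1}\sum_k|\partial_k\psi|+u^{-2}\sum_{k,l}|\partial_{kl}\psi|\le\omega(y)
$$
*at all points within $|\cdot|_\infty$ distance $1/u$ of $y$, and that $\omega(\mathbf Y)\le L$. Then*
$$
\Big|\mathbb E[Y_j\psi(\mathbf Y)]-\mathbb E\sum_k\Gamma_{jk}\partial_k\psi(\mathbf Y)\Big|\le C_Mu\epsilon\,\mathbb E\omega(\mathbf Y)+CL^{-5}.
$$

**Proof.** Replace $Z_1$ with an independent copy $Z_1^\circ$, and mark quantities computed from the new sample by $\circ$. Outside $\mathcal E\cap\mathcal E^\circ$, all terms below are $O(L^3)$, so they contribute $O(L^{-7})$.

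On $\mathcal E\cap\mathcal E^\circ$, at every level,
$$
\widehat S(\widehat\theta^\circ)=\{\xi(Z_1;\widehat\theta^\circ)-\xi(Z_1^\circ;\widehat\theta^\circ)\}/m.
$$
Thus (C.2) gives the stability bound $|\widehat\theta-\widehat\theta^\circ|_\infty\le C/m$. Put $\zeta_k=\bar f_k(Z_1;\widehat\theta^\circ(\alpha_k))$ and $\zeta_k^\circ=\bar f_k(Z_1^\circ;\widehat\theta^\circ(\alpha_k))$. By (C.9),
$$
Y_k=Y_k^\circ+(\zeta_k-\zeta_k^\circ)/\sqrt m+O(\epsilon/\sqrt m).
$$
In particular, $|\mathbf Y-\mathbf Y^\circ|_\infty\le1/u$ for large $L$.

By symmetry,
$$
\mathbb E[Y_j\psi(\mathbf Y)]=\frac L{\sqrt m}\mathbb E\big[\mathbb I(\mathcal E)\bar f_j(Z_1;\widehat\theta(\alpha_j))\psi(\mathbf Y)\big].
$$
The new sample is independent of $Z_1$. Conditioning on it and using the last bound in (C.8), we may replace $\bar f_j(Z_1;\widehat\theta(\alpha_j))$ by $\zeta_j$ at a cost of $Cm^{-1/2}\mathbb E\omega(\mathbf Y^\circ)$. Taylor's formula gives
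$$
\psi(\mathbf Y)=\psi(\mathbf Y^\circ)+\sum_k\frac{\zeta_k-\zeta_k^\circ}{\sqrt m}\partial_k\psi(\mathbf Y^\circ)+O\Big(\frac{u\epsilon}{\sqrt m}+\frac{u^2}m\Big)\omega(\mathbf Y^\circ).
$$
Given the new sample, $\mathbf Y^\circ$ and the $\zeta_k^\circ$ are fixed, while
$$
\mathbb E\zeta_j=0,\qquad \mathbb E|\zeta_j|\le Cm/L,\qquad \mathbb E\zeta_j\zeta_k=(m/L)\Gamma_{jk}^\circ.
$$
Multiply the expansion by $L\zeta_j/\sqrt m$ and take expectations. The lemma follows because $u/\sqrt m\le M\epsilon$ and the two samples have the same law. $\square$

Take $n=u=1$. The choice $\psi=1$ gives $\mathbb EY_1=O(\epsilon)$. The choice $\psi(y)=y$, with $\omega(y)=|y|+2$, first shows that $\mathbb EY_1^2$ is bounded and then gives
$$
\mathbb EY_1^2=\mathbb E\Gamma_{11}+O(\epsilon). \tag{C.10}
$$

## Appendix D – Proofs of main results

### D.1 Proof of Theorem 1

Uniqueness is part of Lemma C.1. For $f_1=f$, (C.7) gives $\Gamma_{11}=1+O(h+\epsilon)$. Then (C.6), (C.10) and $\mathbb EY=O(\epsilon)$ imply
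$$
\mathbb E(\widehat V-\overline V)=o(m^{-1/2}),\qquad mI\,\mathbb E(\widehat V-\overline V)^2=\sigma_h^2+o(1).
$$
With (B.2), this proves (3.1).

For a smooth 1-Lipschitz $\chi$, Stein's equation $\psi^{(1)}(y)-y\psi(y)=\chi(y)-\mathbb E\chi(\mathcal N(0,1))$ has a solution with $|\psi|,|\psi^{(1)}|,|\psi^{(2)}|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Lemma C.2 therefore gives $d_{\rm W}(Y,\mathcal N(0,1))=O(h+\epsilon)$. Together with (C.6), this proves (3.3).

On $\mathcal E$, (C.2) gives $|\widehat q-\overline q|\le C\epsilon$ and $|\widehat B-\overline B|\le Ch^{1/2}\epsilon$. With (B.2), this proves (3.2).

For the AQR refinement we use the following maximal inequality. If a VC-subgraph class of bounded index has envelope $F$, the expected supremum of its absolute centered sample means is at most $C(\mathbb EF^2/L)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

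The entries of $h\widehat S(\overline\theta)$ are integrals of centered sample means of the functions $J\phi_j(X)\{\mathbb I(B_i\le\phi(X)'b)-a\}$, which form such a class. If $\alpha$ is restricted to lie outside $[h,1-h]$, (A.2) provides the envelope $C\{h+\mathbb I(A_i\notin[Ch,1-Ch])\}$. Using (C.2), we obtain
$$
\sup_\alpha|\widehat\theta-\overline\theta|_\infty=O_{\mathbb P}\Big(\frac1{h\sqrt L}\Big),\qquad
\sup_{\alpha\notin[h,1-h]}|\widehat\theta-\overline\theta|_\infty=O_{\mathbb P}\Big(\frac1{\sqrt m}\Big). \tag{D.1}
$$
The first bound gives $\sup|\widehat B-\overline B|=O_{\mathbb P}(L^{-1/2})$. $\square$

### D.2 Proof of Theorem 3

The linearization corresponds to $\widetilde\theta=\overline\theta-\dot S(\overline\theta)^{-1}\widehat S(\overline\theta)$. The absolute row sums of $\dot S(\overline\theta)^{-1}-\mathbf H^{-1}$ are $O(h)$. On $\mathcal E$, (C.4) thus gives
$$
|\widehat\theta-\widetilde\theta|_\infty\le C\epsilon|\widehat\theta-\overline\theta|_\infty\le C\epsilon^2h^{-1/2}.
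$$
This is (3.4). Using (D.1) in the last step gives the AQR refinement.

Now fix $\alpha\in(0,1)$ and an evaluation point $x_0$. The same row-sum bound shows that
$$
\sqrt{mI}(\widetilde V-\overline V)=\sigma_hm^{-1/2}\sum_\ell\bar f(Z_\ell;\overline\theta)+O(h^{1/2})
$$
in root mean square. By (C.6) and (C.10), the ratio (3.5) equals $\mathbb E\Gamma_{11}+o(1)$, where $f_1(Z;\theta)=f(Z;\theta)-f(Z;\overline\theta)$.

Let $z(x)=e_0\phi(x)'(\widehat\theta_0-\overline\theta_0)/q(\alpha|x)$ be the standardized shift of the window. Write a bid as $y=\Psi_{\overline\theta}(0|x)+hq(\alpha|x)v$. By (A.2) and (C.2),
$$
W(t_{\overline\theta}(y|x))=W(v)+o(1),\qquad W(t_{\widehat\theta}(y|x))=W(v-z(x))+o(1).
$$
These functions vanish outside a set of $v$ of bounded length, on which $g(y|x)=1/q(\alpha|x)+o(1)$. The calculation that gave (C.7) now gives
$$
\Gamma_{11}=\frac{\int\kappa^2(x_0,x)\Delta(z(x))\mu(dx)}{\int\kappa^2(x_0,x)\mu(dx)}+o(1),\qquad
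\Delta(z)=\frac{\int\{W(v-z)-W(v)\}^2dv}{\int W^2}.
$$
The function $\Delta$ is nonnegative, bounded and continuous. It satisfies $\Delta(0)=0$, and $\Delta(z)=2$ for $|z|\ge2$.

By (C.5), $\sqrt{mh}\,z(x)$ differs by $o(1)$ in root mean square from
$$
-\frac{\sqrt{h/m}}{q(\alpha|x)}\sum_\ell e_0\phi(x)'\mathbf P_0^{-1}\xi_0(Z_\ell;\overline\theta).
$$
The terms of this sum are iid, centered and $O(\sqrt{h/m})$. Since $e_0^2\int K=1$, its variance is
$$
\frac{\alpha(1-\alpha)}{Iq^2(\alpha|x)}\int\kappa^2(x,\cdot)d\mu+o(1),
$$
which is bounded away from zero and infinity. By the Berry–Esseen theorem, $\sqrt{mh}\,z(x)$ is asymptotically normal with this variance, uniformly in $x$.

Recall that $mh=Lh^{d+2}$. If $mh\to\infty$, then $\mathbb E\Delta(z(x))\to0$ uniformly in $x$. If $mh$ is bounded along a subsequence, then $\mathbb P(|z(x)|\ge2)$ is bounded away from zero along it, and so is (3.5). If $mh\to0$, this probability tends to one, so (3.5) tends to $2$. $\square$

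### D.3 Proof of Theorem 2-(ii)

Let $w=\sqrt{2\log(1/h)}$, so that $w\asymp\sqrt{\log L}$. By (D.1), the levels outside $[h,1-h]$ are negligible. On $[h,1-h]$, the $e_k$ do not depend on $\alpha$ and $\sigma_h=\sigma$. By (C.6), it suffices to study $\sup\sigma|Y|/w$ over these levels.

*Step 1: motion of the window.* On $\mathcal E$, uniformly in $a,\alpha\in[h,1-h]$ and $|t|\le1$,
$$
\widehat b_a(t)-\widehat b_\alpha(t)=\beta(a)-\beta(\alpha)+o(1)|a-\alpha|. \tag{D.2}
$$
By adding increments, it is enough to prove this for $|a-\alpha|\le h^2$. In the coordinates of level $\alpha$, the polynomial $\widehat b_a$ is then a point $\vartheta$ with $\|\vartheta\|_\alpha=o(1)$. Its score at level $a$ is zero. Its score at level $\alpha$ is therefore
$$
\widehat S_k(\vartheta)=\frac{a-\alpha}h\Big(\int e_kK\Big)\frac1L\sum_\ell J_\ell\phi(X_\ell).
$$
The last average is $\int\phi\,d\mu+o(1)=\mathbf P_0\beta^{(1)}(\alpha)+o(1)$. On the other hand, (B.1) and (C.1) give $\widehat S(\vartheta)=(\mathbf H+o(1))(\vartheta-\widehat\theta)$. Solving, and using $\sum_ke_k(t)\int e_kK=1$, gives (D.2).

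By (A.2) and (D.2), estimated windows at levels at least $3h$ apart are disjoint for every $x$.

*Step 2: separated levels.* Fix $x_0$, and take $n\asymp1/h$ levels at least $3h$ apart. Disjointness and (C.7) give $|\Gamma-\mathrm{Id}|_\infty=O(h+\epsilon)$ on $\mathcal E$. We show that
$$
\max_j|Y_j|/w\xrightarrow{\ \mathbb P\ }1. \tag{D.3}
$$

For a fixed $M\ge1$, put $u=Mw$ and
$$
F(y)=u^{-1}\log\sum_j2\cosh(uy_j),\qquad p_j(y)=\frac{\cosh(uy_j)}{\sum_k\cosh(uy_k)}.
$$
Then $0\le F(y)-|y|_\infty\le w/M$. Let $\Phi=\chi(F/w)$, where $\chi$ is smooth and bounded with three bounded derivatives. Differentiation gives
$$
|\partial_jF|\le p_j,\qquad\sum_k|\partial_{jk}F|\le2up_j,\qquad\sum_{k,l}|\partial_{jkl}F|\le6u^2p_j.
$$
Also, $p_j$ changes by a factor of at most $e^2$ over a distance $1/u$. Hence $\partial_j\Phi$ satisfies the condition of Lemma C.2 with $\omega=Cp_j/w$.

Let $\mathbf N$ be an independent standard Gaussian vector, and put $\mathbf Y^\tau=\sqrt\tau\,\mathbf Y+\sqrt{1-\tau}\,\mathbf N$. Apply Lemma C.2 given $\mathbf N$, and Gaussian integration by parts given $\mathbf Y$. Since $\sum_jp_j=1$,
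$$
\frac d{d\tau}\mathbb E\Phi(\mathbf Y^\tau)=\frac12\mathbb E\sum_{j,k}(\Gamma-\mathrm{Id})_{jk}\partial_{jk}\Phi(\mathbf Y^\tau)+O\Big(\frac{\epsilon+nL^{-5}}{\sqrt\tau}\Big).
$$
As $\sum_{j,k}|\partial_{jk}\Phi|\le CM$, integrating over $\tau$ gives $\mathbb E\Phi(\mathbf Y)-\mathbb E\Phi(\mathbf N)\to0$.

Choose $\chi\ge0$ equal to zero on $[1-1/M,1+2/M]$ and to one outside $[1-2/M,1+3/M]$. Since $|\mathbf N|_\infty/w\to1$ in probability, $\mathbb E\Phi(\mathbf N)\to0$. As $M$ is arbitrary, (D.3) follows.

*Step 3: all levels.* Fix a small $\delta>0$, and let $|a-\alpha|\le\delta h$ and $\|x-x_0\|\le\delta$. The vector $(\widehat S-S)_+$ depends on the level and on $\theta$ only through the polynomial $b(\cdot)$. By (D.2), the coordinates of $\widehat b_a$ at level $\alpha$ are within $C\delta$ of $\widehat\theta$, so they lie in $\Theta$. The coefficients defining $f$ from $\xi_+$ are Lipschitz in $(\alpha,x_0)$. Thus (C.1) gives
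$$
|Y(a,x)-Y(\alpha,x_0)|\le C\delta w.
$$
A grid of mesh $\delta h$ splits into boundedly many sets of the kind used in Step 2, and $\mathcal X$ has a finite $\delta$-net. Hence $\sup|Y|/w\le1+C\delta+o_{\mathbb P}(1)$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, let $(\alpha_0,x_0)$ maximize the continuous function $\sigma$. Apply (D.3) at $x_0$ to levels in an arbitrarily small fixed neighborhood of $\alpha_0$. $\square$

### D.4 Proof of Theorem 2-(i)

Sufficiency follows from Theorem 1. For necessity, pass to a subsequence along which $Lh=O(\log L)$.

Relabel the bids of the auctions with $I$ bidders as $y_i$, with regressors $P_i$, and put $R_a(b)=\sum_i\rho_a(y_i-P_i'b)$. Take levels $\alpha_1,\dots,\alpha_n$ in $[1/3,2/3]$, spaced $L^{-1/4}$ apart, with $n\asymp L^{1/4}$. Let $r=M\log L/L$ and $\bar r=M_1r$, for large constants $M$ and $M_1$.

*Step 1: all minimizers lie in a thin band.* Write $\dot R_a(b;v)$ for the one-sided directional derivative. The slope of $\tau\mapsto\rho_a(y_i-P_i'b-\tau P_i'v)$ jumps by $|P_i'v|$ when the residual crosses zero. Hence, as in Knight (1998),
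$$
R_a(b+v)-R_a(b)-\dot R_a(b;v)\ge\frac12\sum_i|P_i'v|\,\mathbb I\Big(0<\frac{y_i-P_i'b}{P_i'v}<\frac12\Big).
$$
Suppose $\|b-\beta(\alpha_k)\|\le L^{-1/3}$ and $\log L/L\le\|v\|\le L^{-1/3}$. Divided by $\|v\|$, the right side has mean at least $cL\|v\|$. By Lemma A.1, its deviation is at most $C(L\|v\|\log L)^{1/2}$. Neither constant depends on $M$.

For large $M$, there is thus an event $\mathcal F$ of probability tending to one on which, for all $k$, all such $b$ and $r\le\|v\|\le L^{-1/3}$,
$$
R_{\alpha_k}(b+v)-R_{\alpha_k}(b)-\dot R_{\alpha_k}(b;v)\ge cL\|v\|^2. \tag{D.4}
$$
By Lemma A.1 and Hoeffding's inequality, we may also require on $\mathcal F$ that
$$
\#\{i:|y_i-P_i'b|\le\bar r\}\le C_1\log L,\qquad|\dot R_{\alpha_k}(\beta(\alpha_k);v)|\le C\sqrt{L\log L}\,\|v\|. \tag{D.5}
$$
On $\mathcal F$ the design has full rank. Taking $b=\beta(\alpha_k)$ and $\|v\|=L^{-1/3}$ shows, by convexity, that all minimizers of $R_{\alpha_k}$ lie within $L^{-1/3}$ of $\beta(\alpha_k)$.

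For a full-rank design, some minimizer interpolates $N$ bids with linearly independent regressors (Koenker and Bassett, 1978). Call such a set of bids an optimal basis. Let $b_k$ be the interpolant of the lexicographically first one. Since $\dot R_{\alpha_k}(b_k;\cdot)\ge0$, (D.4) and convexity give
$$
R_{\alpha_k}(b_k+v)-R_{\alpha_k}(b_k)\ge cLr(\|v\|-r)\quad\text{for all }v.
$$
Changing the level to $\alpha_k+ht$ changes the left side by at most $CLh\|v\|$. This is at most $cLr\|v\|/2$ for large $M$.

Minimizers $b_k+v(\cdot)$ of (2.2) at $\alpha_k$ therefore exist, and each satisfies $\int\|v(t)\|K\le2r\int K$. Norms on polynomials of bounded degree are equivalent, so $\sup_{|t|\le1}\|v(t)\|\le Cr$. For large $M_1$, every minimizer of (2.2) or of $R_{\alpha_k}$ thus has
$$
\max_i\sup_{|t|\le1}|P_i'v(t)|\le\bar r/2. \tag{D.6}
$$

*Step 2: compressing one band.* Fix $x\in\mathcal X$, and choose $\delta\in(0,1/3)$ such that $(1-\delta)^{C_1\log L}\ge L^{-1/8}$. Call a level $\alpha_k$ *accurate* if every minimizer of (2.2) at that level satisfies $|\widehat q(\alpha_k|x)/q(\alpha_k|x)-1|\le\delta/3$. Let $\mathcal G$ be the part of $\mathcal F$ on which all $n$ levels are accurate.

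Condition on the design. Define a map $\mathsf C_k$ on $\mathcal G$ as follows: multiply the residual $y_i-P_i'b_k$ by $1-\delta$ when its absolute value is at most $\bar r$, and leave the other bids unchanged.

Consider polynomials $v$ with $\max_i\sup_t|P_i'v(t)|\le\bar r$. The increment of the new objective from $b_k$ to $b_k+(1-\delta)v$ equals $1-\delta$ times the increment of the old objective from $b_k$ to $b_k+v$. For bids in the band, this follows from the homogeneity of $\rho_a$. For the other bids, the loss is affine in $v$. By (D.6) and convexity, the new minimizers are exactly the polynomials $b_k+(1-\delta)v$, where $b_k+v$ is an old minimizer. The same holds for $R_{\alpha_k}$.

Consequently $\mathsf C_k$ preserves the optimal bases, the vector $b_k$ and the set of bids in the band. These can be recovered from the image, so $\mathsf C_k$ is injective.

The map also multiplies $\widehat q(\alpha_k|x)$ by $1-\delta$, which makes $\alpha_k$ inaccurate. For $l\ne k$, the moved bids remain on the same side of $P_i'b_l$, at a distance of at least $cL^{-1/4}$. Near its minimizers, the objective at $\alpha_l$ therefore changes by a constant, and $\alpha_l$ remains accurate. Hence the sets $\mathsf C_k(\mathcal G)$, $k=1,\dots,n$, are disjoint.

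*Step 3: counting probability.* Split $\mathcal G$ into finitely many sets according to the selected basis and the bids in the band. On each set, $\mathsf C_k$ is linear. It fixes the basis bids and sends each other bid of the band to $(1-\delta)y_i+\delta P_i'b_k$, where $b_k$ depends only on the basis bids. The map is thus triangular, and by (D.5) its determinant is at least $L^{-1/8}$.

The moved bids stay inside the support, where $g$ is Lipschitz and bounded below. The joint density is therefore multiplied by at least $(1-C\bar r)^{C_1\log L}\ge1/2$. By injectivity and disjointness,
$$
1\ge\sum_{k=1}^n\mathbb P\big(\mathsf C_k(\mathcal G)\mid\text{design}\big)\ge\tfrac12\,nL^{-1/8}\,\mathbb P(\mathcal G\mid\text{design}).
$$
Thus $\mathbb P(\mathcal G)\to0$. With probability tending to one, $\mathcal F$ holds and some level $\alpha_k\ge1/3$ is inaccurate. On $\mathcal F$, every minimizer has $|\widehat B(\alpha_k|x)-B(\alpha_k|x)|=O(L^{-1/3})$. Some minimizer therefore has $|\widehat V(\alpha_k|x)-V(\alpha_k|x)|\ge c\delta$, so uniform consistency fails. $\square$

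## References

Andreyanov, P. and G. Franguridi (2022). Nonparametric inference on counterfactuals in first-price auctions. arXiv:2106.13856.

Cattaneo, M. D., Y. Feng and B. Shigida (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability* 36, 1584–1610.

Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2786–2819.

Deheuvels, P. (1997). Strong laws for local quantile processes. *Annals of Probability* 25, 2007–2054.

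Deheuvels, P. and D. M. Mason (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability* 20, 1248–1287.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis* 14, 616–619.

Falk, M. (1986). On the estimation of the quantile density function. *Statistics and Probability Letters* 4, 69–73.

Fan, Y., E. Guerre and S. Lazarova (2020). A unified framework for the estimation and inference in linear quantile regression: a local polynomial approach. Working paper.

Gimenes, N. and E. Guerre (2022). Quantile regression methods for first-price auctions. *Journal of Econometrics* 226, 224–247. arXiv:1909.05542.

Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica* 68, 525–574.

Jacobsen, N. and N. Neumeyer (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.

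Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
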